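# Sharp Bounds for Extrapolating Randomized Trials when a Hidden Effect Modifier Moves Both Arms in the Same Direction

Claude

*Autonomous unpublished manuscript*

**Abstract.** A randomized trial can be extrapolated to a new location by bounding the density ratio of an unmeasured effect modifier. The worst case in this analysis is a modifier that raises treated outcomes while lowering control outcomes. We find the sharp bounds when the modifier is known to raise the mean outcome in both arms. They are given by the largest weighted area of the convex hull of a path. For Gaussian outcomes with equal variances, the interval is 42% to 50% shorter than the existing sharp interval, at every value of the sensitivity parameter. For binary outcomes we give a closed form. The worst modifier can need infinitely many levels, although $O(\sqrt{\log(1/\varepsilon)})$ levels come within $\varepsilon$ of it for bounded outcomes.

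## 1 Introduction

Policies are often adopted in one place on the strength of an experiment run in another. Suppose that a training program was evaluated in one county and is being considered in a second. Reweighting can correct for differences in age or earnings history (Hotz, Imbens and Mortimer, 2005). It cannot correct for a difference in education if education was never recorded.

Nie, Imbens and Wager (2021) handle this by assuming that the density ratio of the hidden variable between the two locations lies in $[\Gamma^{-1},\Gamma]$. They maximize the treatment effect over all weights that obey this bound and balance the observed covariates. Their program separates across arms, so its maximum describes a population that does unusually well under treatment and unusually badly without it. Education is unlikely to produce such a population, since we expect it to raise earnings with or without training. The hidden variable in their own simulations also raises outcomes in both arms. We ask what the bounds become if we know this and nothing more.

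Our main finding is an exact answer, which requires no new sensitivity parameter. The difference between the locations can be drawn as a path. One arm can exploit the upper boundary of its convex hull, the other arm can exploit the lower boundary, and no path makes both boundaries extreme. For Gaussian outcomes with conditional standard deviations $\sigma_0$ and $\sigma_1$, the factor $\sigma_0+\sigma_1$ in the width is replaced by a number between $\sigma_{\max}$ and $\sigma_{\max}+0.16\,\sigma_{\min}$. This gain is specific to extrapolation: in an observational study, the same knowledge leaves the sharp bounds unchanged.

### 1.1 Related Work

The model of Nie, Imbens and Wager adapts the marginal sensitivity model of Tan (2006), for which Dorn and Guo (2023) found sharp bounds. The closest result for extrapolation is due to Asiaee, Pal, Beck and Huling (2026), who obtain sharp bounds by adding the worst-case biases of the two arms. All our comparisons are with their interval. In both of these sharp analyses, a binary hidden variable suffices for the worst case.

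Monotonicity in a hidden variable was used by VanderWeele (2008) to sign confounding bias. Shin (2026) combines a related notion, latent rank invariance, with two proxies to identify the distribution of treatment effects. Gechter (2024), Frandsen and Lefgren (2021), Kallus (2023) and Huang (2024) work with restrictions on the joint law of the potential outcomes, or on the dispersion of their difference. We use no proxies, and we restrict only conditional means.

For one arm and a fixed shift, our problem is solved by ironing (Myerson, 1981; Kleiner, Moldovanu and Strack, 2021), and we borrow that argument. Our contribution is to optimize a shift that two arms iron in opposite directions. Section 6 is a shorter complement, built on a classical comparison for positively dependent variables (Tchen, 1980) and the quantile balancing idea of Dorn and Guo.

## 2 Extrapolating with an Ordered Effect Modifier

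Units have observed covariates $X$, a hidden variable $U$ and potential outcomes $Y(0),Y(1)$. Their law is $P_0$ in the trial location and $P_1$ in the target. The data identify the law of $X$ in both locations. By randomization, they also identify the quantile function $Q_w^x$ and mean $\mu_w(x)$ of $Y(w)$ given $X=x$ under $P_0$. The estimand is $\tau=\mathbb E_1[Y(1)-Y(0)]$.

We suppose that $r(x)=dP_1(x)/dP_0(x)$ exists and that $\mathbb E_0[r(X)|Y(w)|]<\infty$. Fix $\Gamma>1$.

**Assumption 1** (Bounded shift; Nie, Imbens and Wager). The law of $(Y(0),Y(1))$ given $(X,U)$ is common to both locations, and $z(x,u)=dP_1(u\mid x)/dP_0(u\mid x)$ lies in $[\Gamma^{-1},\Gamma]$.

**Assumption 2** (Ordered modifier). $U$ is real-valued, and $m_w(x,u)=\mathbb E[Y(w)\mid X=x,U=u]$ is nondecreasing in $u$ for $w=0,1$.

Neither the treatment effect $m_1-m_0$ nor the shift $z$ has to be monotone. For example, the target may have more people at both extremes of education. The *identified set* consists of the values of $\tau$ in models that satisfy the assumptions and reproduce the identified laws.

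Put
$$a=\frac1{1+\Gamma},\qquad \kappa=\Gamma-\Gamma^{-1},\qquad z=1+\kappa(s-a).$$
The restrictions on $z$ then read $0\le s\le1$ and $\mathbb E_0[s\mid X]=a$. With $\tau^\circ=\mathbb E_1[\mu_1(X)-\mu_0(X)]$,
$$\tau=\tau^\circ+\kappa\,\mathbb E_1[b(X)],\qquad b(x)=\mathbb E_0[(s-a)(m_1-m_0)\mid X=x].\tag{1}$$
We drop $x$ when it is fixed. Unmarked integrals are over $(0,1)$.

For a quantile function $Q$, let $C_Q(t)=\int_t^1Q-(1-t)\int Q$. Without Assumption 2, the largest value of $b$ is
$$N(Q_1,Q_0)=C_{Q_1}(1-a)+C_{Q_0}(a).\tag{2}$$
This is the bound of Asiaee et al. in our notation. It is reached when one hidden group of mass $a$ holds both the best treated outcomes and the worst control outcomes.

## 3 Bounds via convex hulls

Rank the trial population by $U$, write $s(t)$ for the value of $s$ at rank $t$, and set $S(t)=\int_0^t(a-s)$. This path belongs to
$$\mathcal S=\{S\text{ Lipschitz on }[0,1]:\ S(0)=S(1)=0,\ \ a-1\le S'\le a\}.$$
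Let $\overline S$ be its least concave majorant and $\underline S$ its greatest convex minorant. The region between them is the convex hull of the graph of $S$. Define
$$J(S)=\int\overline S\,dQ_1-\int\underline S\,dQ_0,\qquad B(Q_1,Q_0)=\max_{S\in\mathcal S}J(S).\tag{3}$$
Let $B_k$ be the same maximum over paths with at most $k$ linear pieces.

**Theorem 1** (Sharp bounds). *Under Assumptions 1 and 2, the identified set for $\tau$ is*
$$\Big[\,\tau^\circ-\kappa\,\mathbb E_1B(Q_0^X,Q_1^X),\ \ \tau^\circ+\kappa\,\mathbb E_1B(Q_1^X,Q_0^X)\,\Big].$$
*If $U$ is restricted to at most $k$ values, the same holds with $B_k$ in place of $B$.*

In the models that attain the endpoints, the potential outcomes are stochastically increasing in $U$ and independent given $(X,U)$. Adding either assumption would therefore gain nothing.

A path with two pieces has a constant sign, so one of its envelopes vanishes. Taking the highest or the lowest such path gives
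$$B_2=\max\{C_{Q_1}(1-a),\,C_{Q_0}(a)\}.$$
Thus a binary modifier turns the sum in (2) into a maximum, and in general $N/2\le B\le N$.

*Remark 1.* Assumption 2 does not help in the observational marginal sensitivity model. Let $U=1$ mark the top fraction $a$ of treated outcomes and the top fraction $1-a$ of control outcomes. This $U$ is ordered and has density ratio $\Gamma^{\pm1}$ between the two groups. It simultaneously maximizes the missing treated mean and minimizes the missing control mean. Exchanging $a$ and $1-a$ attains the other endpoint.

## 4 Computing the bounds via zigzags

Problem (3) maximizes a convex functional over an infinite-dimensional set. We now reduce it to a small family of paths.

A *zigzag* is a path with finitely many pieces whose slopes alternate between $a$ and $a-1$. Its falling pieces are the levels of $U$ with $z=\Gamma$, and their total length is $a$. Denote the breakpoints by $0=t_0<\dots<t_k=1$ and the lengths by $h_j=t_j-t_{j-1}$. Set $t_j=0$ for $j<0$ and $t_j=1$ for $j>k$. Call the zigzag *reduced* if
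$$h_j>h_{j-2}\,\frac{h_{j+1}}{h_{j-1}}+h_{j+2}\,\frac{h_{j-1}}{h_{j+1}},\qquad 2\le j\le k-1.\tag{4}$$
Writing $\bar Q[\alpha,\beta]$ for the average of $Q$ over $[\alpha,\beta]$, define
$$\Psi=\sum_{j\text{ falling}}h_j\Big(\bar Q_1[t_{j-1},t_{j+1}]-\bar Q_0[t_{j-2},t_j]\Big)-a(\mu_1-\mu_0).\tag{5}$$
In words, each overrepresented level looks like the level above it when treated, and like the level below it when untreated.

**Theorem 2** (The worst modifier).

*(a) $B$ is the supremum of $\Psi$ over reduced zigzags.*

*(b) If $Q_0$ and $Q_1$ each have range at most $R$, then for every $\Gamma$ and every $n\ge1$,*
$$B-B_{4n}\le 2^{-n(n-1)}R.$$

*(c) If $Q_0$ and $Q_1$ are both unbounded above, then $B_k<B$ for every $k$.*

For outcomes in $[0,1]$, twenty levels give $B$ to within $10^{-6}$. For Gaussian or log-normal outcomes, no finite number of levels is exact.

**Proposition 3** (Computation). *In the setting of Theorem 2(b), dynamic programming computes $B$ to within $2R/n$ using $O(n^4)$ arithmetic operations and evaluations of $\bar Q_w$.*

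*Remark 2.* Integrating (3) by parts gives
$$\mu_1-\mu_0+\kappa B=\max_{S}\int\big\{(1-\kappa\overline S')Q_1-(1-\kappa\underline S')Q_0\big\}.$$
Both multipliers lie in $[\Gamma^{-1},\Gamma]$. Substituting estimated quantile functions therefore changes this quantity by at most $\Gamma\sum_w\|\hat Q_w-Q_w\|_1$, whether or not the maximizer is unique.

## 5 Shorter bounds in closed form

We first treat outcomes whose conditional laws differ only in location and scale. Both may depend on $x$.

**Theorem 4** (Continuous outcomes). *Let $Q_w=\mu_w+\sigma_wQ$, where $Q$ is the quantile function of a unimodal density symmetric about zero. Write $C=C_Q$, so that $N=(\sigma_0+\sigma_1)C(a)$. Let $a'<1/2$ solve $a'(1-a')=a(1-a)/2$. Then*
$$\sigma_{\max}\,C(a)\ \le\ B\ \le\ (\sigma_{\max}+\theta\,\sigma_{\min})\,C(a),\qquad\theta=\frac{2C(a')}{C(a)}-1.$$
*For every $\Gamma$, we have $\theta=0$ for the uniform density, $\theta<0.16$ for the Gaussian density, and $\theta<0.31$ for all symmetric log-concave densities.*

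For binary outcomes the problem can be solved completely.

**Theorem 5** (Binary outcomes). *Let $Y(w)$ have success probability $p_w$. Let $p_-\le p_+$ be the numbers $p_1$ and $1-p_0$ in increasing order. Then $B=B_3$, and*
$$N-B=\begin{cases}\dfrac{a\,(1+a-p_--p_+)_+}{1+a-p_-},&a\le p_-,\\[2ex]\dfrac{p_-(1-p_+)}{\max\{1-a+p_-,\ 1+a-p_+\}},&p_-\le a\le p_+,\\[2ex]\dfrac{(1-a)(p_-+p_+-a)_+}{1-a+p_+},&p_+\le a,\end{cases}$$
*where $N=\sum_{\pm}\min\{(1-a)p_\pm,\ a(1-p_\pm)\}$.*

When $p_0=p_1=1/2$, this gives $B/N=(\Gamma+1)/(\Gamma+3)$. The gain is not always large: for rare outcomes, $N-B$ is only of order $p_0p_1$.

## 6 Bounds under several effect modifiers

An analyst may be worried about education and health together, and the two arms may depend on them in different proportions.

**Assumption 3** (Several ordered modifiers). $U\in\mathbb R^d$ has independent coordinates given $X$ under $P_0$, and both $m_0$ and $m_1$ are nondecreasing in every coordinate.

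Let $D$ be the treated-minus-control difference between two independent trial units with the same $X$. Let $Q_D$ be its conditional quantile function.

**Theorem 6.** *Under Assumptions 1 and 3, $\tau$ lies in*
$$\big[\,\tau^\circ-\kappa\,\mathbb E_1C_{Q_D}(a),\ \ \tau^\circ+\kappa\,\mathbb E_1C_{Q_D}(1-a)\,\big].\tag{6}$$
*For every $d\ge2$, this interval is the identified set.*

For Gaussian outcomes, the factor $\sigma_0+\sigma_1$ now becomes $(\sigma_0^2+\sigma_1^2)^{1/2}$.

Interval (6) can be covered by covariate balancing, with no outcome model. Suppose the trial consists of $n_0$ i.i.d. exactly matched pairs $(X_i,D_i)$. Let $\phi$ be a bounded basis with $\mathbb E_1[\phi\phi^\top]$ nonsingular, and let $\bar\phi$ be its mean in the target sample. Given positive weights $\hat r_i$, let $\hat\tau^+$ and $\hat\tau^-$ be the maximum and minimum of
$$\frac1{n_0}\sum_iz_i\hat r_iD_i\quad\text{subject to}\quad\Gamma^{-1}\le z_i\le\Gamma,\quad\frac1{n_0}\sum_iz_i\hat r_i\phi(X_i)=\bar\phi .$$
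This is the program of Nie, Imbens and Wager with one shared weight per pair.

**Proposition 7** (Consistent coverage). *Suppose that $z_i\equiv1$ is feasible and that $\max_i|\hat r_i/r(X_i)-1|\to_p0$. For every $\varepsilon>0$, the interval $(\hat\tau^--\varepsilon,\hat\tau^++\varepsilon)$ contains (6) with probability tending to one. If the conditional $a$- and $(1-a)$-quantiles of $D$ lie in the span of $\phi$, then $\hat\tau^\pm$ converge in probability to the endpoints of (6).*

## 7 Numerical Illustration

Consider a trial without covariates in which training raises employment from $0.4$ to $0.6$. Theorem 5 gives the following population intervals.

| $\Gamma$ | Assumption 1 alone | Assumptions 1 and 2 |
|---|---|---|
| 1.25 | $[0.000,\ 0.360]$ | $[0.093,\ 0.302]$ |
| 1.5 | $[-0.200,\ 0.467]$ | $[0.000,\ 0.383]$ |
| 2 | $[-0.400,\ 0.600]$ | $[-0.114,\ 0.509]$ |

An unrestricted modifier can erase the effect at $\Gamma=1.25$. An ordered one needs $\Gamma=1.5$.

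## A Proof of Theorem 1

We use two standard identities. If $G$ is Lipschitz and vanishes at $0$ and $1$, and $m$ is nondecreasing and integrable, then $\int G\,dm=-\int G'm$. If $Z$ has quantile function $Q$, then
$$\int_t^1Q=\min_c\{(1-t)c+\mathbb E(Z-c)_+\}.\tag{7}$$

The set $\mathcal S$ and its subset of paths with at most $k$ pieces are compact in the supremum norm. Both envelopes are 1-Lipschitz functions of $S$ in this norm. They are bounded in absolute value by $\min(t,1-t)$, which is $dQ_w$-integrable. Hence $J$ is continuous and the maxima exist.

*Validity.* Fix $x$, and compose $s$ and $m_w$ with the conditional quantile function of $U$ under $P_0$. By (7) and Jensen's inequality, $\int_t^1m_w\le\int_t^1Q_w$, with equality at $t=0$. It follows that $\int g\,m_w\le\int g\,Q_w$ for every bounded nondecreasing $g$. Taking $g=-\overline S'$,
$$\int(s-a)m_1=\int S\,dm_1\le\int\overline S\,dm_1=-\int\overline S'm_1\le-\int\overline S'Q_1=\int\overline S\,dQ_1.\tag{8}$$
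In the same way, $\int(s-a)m_0\ge\int\underline S\,dQ_0$. Thus $b\le J(S)\le B$. If $U$ has at most $k$ values, then $S$ has at most $k$ pieces.

*Attainment.* Given $S\in\mathcal S$, let $U$ be uniform on $(0,1)$ under $P_0$, and put $s=a-S'$. The level sets of the right derivative of $\overline S$ partition $(0,1)$ into intervals and points, which we call pools. Draw $V_1$ uniformly from the pool containing $U$, and put $Y(1)=Q_1(V_1)$. Then $V_1$ is uniform, so $Y(1)$ has the required law. Also $m_1$ is the pool average of $Q_1$, which is nondecreasing.

On each component of $\{S<\overline S\}$ the function $\overline S$ is affine, so $m_1$ is constant there. The first inequality in (8) is therefore an equality. So is the second, because $\overline S'$ is constant on pools. Construct $Y(0)$ from $\underline S$ in the same way, independently given $U$. Then $b=J(S)$. If $S$ has $k$ pieces, the pools are unions of pieces, and $U$ can be replaced by the index of its piece.

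A function that is measurable in $x$ and continuous on a compact metric space has a measurable maximizer (Aliprantis and Border, 2006, Theorem 18.19). Pool endpoints are Borel functions of $(S,U)$, so the construction can be carried out for all $x$ together. By (1), it attains the upper endpoint. Exchanging the arms gives the lower endpoint. Replacing $z$ by $1+\lambda(z-1)$, with $\lambda\in[0,1]$, gives all intermediate values. ∎

## B Proof of Theorem 2 and Proposition 3

*Part (a).* Zigzags are dense in $\mathcal S$: on each cell of a fine grid, rise and then fall so as to match $S$ at the grid points. We show that the hull of any zigzag lies inside the hull of a reduced one.

Suppose (4) fails at $j$. Write $(x_1,y_1,x_2,y_2,x_3)=(h_{j-2},\dots,h_{j+2})$ and $y=y_1+y_2$. We can split $x_2=\xi+\xi'$ with
$$0\le\xi\le x_1y_2/y_1,\qquad0\le\xi'\le x_3y_1/y_2.$$
Replace the five pieces by three, of lengths $x_1+\xi$, $y$ and $\xi'+x_3$. Use affine coordinates in which the $x$-pieces are horizontal and the $y$-pieces are vertical. The new vertices are
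$$(0,0),\quad(x_1+\xi,0),\quad(x_1+\xi,y),\quad(x_1+x_2+x_3,y).$$
Since $y_1\xi\le x_1y_2$, the old vertices $(x_1,0)$ and $(x_1,y_1)$ lie in the triangle spanned by the first three. Since $y_2\xi'\le x_3y_1$, the other two interior old vertices lie in the triangle spanned by the last three. The hull has not shrunk, so $J$ has not decreased.

The number of pieces falls by two. This remains true if $x_1=0$ or $x_3=0$, because then $\xi=0$ or $\xi'=0$, respectively. Repeating the step therefore ends at a reduced zigzag.

Let $G^+$ interpolate $S$ linearly at $0$, $1$ and the left ends of the falling pieces. Define $G^-$ likewise with the right ends. Integration by parts gives
$$\Psi=\int G^+dQ_1-\int G^-dQ_0\le J(S).\tag{9}$$
For a reduced zigzag,
$$h_jh_{j+1}>h_{j-1}h_{j+2},\qquad1\le j\le k-1.\tag{10}$$
At a peak $t_j$, (10) says that the rising share of $[t_{j-2},t_j]$ exceeds that of $[t_j,t_{j+2}]$. Hence $G^+$ is concave. It also lies above $S$, so $G^+=\overline S$. Similarly $G^-=\underline S$, and (9) is an equality. This proves (a).

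*Part (b).* Take a reduced zigzag. By (10), the ratios $h_{j+1}/h_{j-1}$ decrease in $j$. At the point where they cross one, we find consecutive lengths $h_c,h_{c+1}$ that are each maximal among the indices of their parity.

Applying the arithmetic–geometric mean inequality to (4) gives $h_j^2>4h_{j-2}h_{j+2}$. Moving outward from a maximum in steps of two, the successive ratios are thus at most $1,4^{-1},4^{-2},\dots$. Therefore
$$h_{c\pm2i}\le2^{-i(i-1)}h_c,\qquad h_{c+1\pm2i}\le2^{-i(i-1)}h_{c+1}.$$
Keep the at most $4n-2$ pieces with indices from $c-2n+2$ to $c+2n-1$. As $h_c+h_{c+1}\le1$, the remaining stretch at each end has length
$$\ell\le\sum_{i\ge n}2^{-i(i-1)}\le2\cdot2^{-n(n-1)}.$$
Replace each end stretch by its chord. Slopes range over an interval of length one, so the path moves by at most $\ell/4$. Hence $J$ changes by at most $2^{-n(n-1)}R$. The new path has at most $4n$ pieces, and (b) follows from (a).

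*Part (c).* Let $S$ attain $B_k$, and suppose first that $S\ge0$ on its last piece. Then $S'\le0$ there. Let $[t^*,1]$ be the last linear piece of $\underline S$. Its slope $\eta$ is the average of $S'$ over $[t^*,1]$, so $\eta<a$.

Define $S_\varepsilon(t)=(1-\varepsilon)S(t/(1-\varepsilon))$ for $t\le1-\varepsilon$. Continue it by falling for time $a\varepsilon$ and rising for time $(1-a)\varepsilon$, at the extreme slopes. Let $G_\varepsilon^+$ and $G_\varepsilon^-$ be the polygons from $(0,0)$ to $(1,0)$ through the rescaled interior vertices of $\overline S$ and $\underline S$. They differ from these envelopes by $O(\varepsilon)\min(t,1-t)$. Therefore
$$\int G^+_\varepsilon dQ_1-\int G^-_\varepsilon dQ_0=J(S)+O(\varepsilon).$$

Now add the new trough, at $1-(1-a)\varepsilon$, as a vertex of $G_\varepsilon^-$. This lowers $G_\varepsilon^-$ by a tent $T_\varepsilon$ on $[(1-\varepsilon)t^*,1]$ of height $(a-\eta+o(1))(1-a)\varepsilon$. All vertices lie on the graph of $S_\varepsilon$, so
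$$J(S_\varepsilon)\ge J(S)-O(\varepsilon)+\int T_\varepsilon\,dQ_0.$$
On $(t^*,1)$, the function $T_\varepsilon/\varepsilon$ converges to a positive multiple of $t-t^*$. This limit has infinite $dQ_0$-integral, because $Q_0$ is unbounded above. By Fatou's lemma, $J(S_\varepsilon)>J(S)$ for small $\varepsilon$.

If $S\le0$ on its last piece, the last slope of $\overline S$ exceeds $a-1$. Append a rise and then a fall, and argue in the same way with $Q_1$. ∎

*Proposition 3.* Allow pieces of length zero, for which (9) remains valid. Describe each vertex by the total time spent falling and the total time spent rising before it. Restrict these times to multiples of $a/n$ and $(1-a)/n$, respectively.

Round the vertices of a reduced zigzag down to this lattice. Each point of $G^\pm$ moves horizontally by at most $1/n$, along a direction with slope in $[a-1,a]$. The slopes of $G^\pm$ lie in the same interval, so these functions change by at most $1/n$. By (a) and (9), the lattice maximum of $\Psi$ lies in $[B-2R/n,B]$.

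There are $O(n^3)$ lattice pieces, each with $O(n)$ possible successors. Each product $h_j\bar Q_w$ in (5) depends on two consecutive pieces. Maximizing $\Psi$ is thus a longest-path problem with $O(n^4)$ edges. The only cycles join empty pieces at a single vertex through edges of weight zero, and they can be contracted. ∎

## C Proof of Theorem 4

The lower bound is $B_2$. For the upper bound, it suffices to consider a reduced zigzag. Put $H=\overline S-\underline S$. Both $\int\overline S\,dQ$ and $-\int\underline S\,dQ$ are at most $C(a)=C(1-a)$, so
$$J(S)\le(\sigma_{\max}-\sigma_{\min})C(a)+\sigma_{\min}\int H\,dQ.$$
We must show that $\int H\,dQ\le2C(a')$.

The zigzag cuts its hull into triangles, each spanned by two consecutive pieces. The falling pieces have total length $a$ and the rising pieces have total length $1-a$. Hence
$$\int H=\frac12\sum_jh_jh_{j+1}\le\frac{a(1-a)}2=\int V,\qquad V(t)=\min(t,a',1-t).$$
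The slope limits also give $H(t)\le\min(t,1-t)$.

The function $\tilde H(t)=\{H(t)+H(1-t)\}/2$ is concave and symmetric. Thus $\tilde H-V$ is nonpositive on $[0,a']$ and nondecreasing on $[a',1/2]$. On $(0,1/2)$ it changes sign at most once, from negative to positive, and has a nonpositive integral. Unimodality makes $Q'$ nonincreasing on $(0,1/2)$, so $\int_0^{1/2}(\tilde H-V)Q'\le0$. By symmetry,
$$\int H\,dQ\le\int V\,dQ=2C(a').$$

We turn to the constants. For the uniform density, $C(t)\propto t(1-t)$, so $\theta=0$.

Suppose next that $\log C(t)$ is a concave function of $\log\{t(1-t)\}$ on $(0,1/2]$. Passing from $a$ to $a'$ lowers the latter by $\log2$. Hence $C(a')/C(a)$ is largest at $a=1/2$, where $a'=a_0:=(1-2^{-1/2})/2$. We verify this concavity in two cases.

*Gaussian.* With $t=\Phi(-x)$, we have $\log C(t)=-x^2/2+\text{const}$. The probability that a standard bivariate normal vector falls outside $[-x,x]^2$ is
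$$4t(1-t)=\frac4\pi\int_0^{\pi/4}\exp\Big(-\frac{x^2}{2\cos^2\omega}\Big)\,d\omega.$$
By Hölder's inequality, its logarithm is convex in $-x^2/2$. It is also increasing, so the inverse function is concave. Since $\Phi^{-1}(a_0)<-1.05$, we get $C(a')/C(a)<e^{-1.05^2/2}<0.58$.

*Laplace.* Here $-Q(t)=\ell:=\log\{1/(2t)\}$ and $C(t)=t(1+\ell)$. Differentiation gives
$$2\,\frac{d\log C}{d\log\{t(1-t)\}}=1+\frac{g(\ell)}{1+\ell},\qquad g(\ell)=\frac{\ell}{1-e^{-\ell}}-1.$$
The function $g$ is nonnegative and convex, with $g(0+)=0$. So $g(\ell)/\ell$ increases, and hence so does $g(\ell)/(1+\ell)$. The derivative therefore decreases in $t$, and
$$C(a')/C(a)\le2a_0\{1-\log(2a_0)\}<0.653.$$

Finally, a symmetric log-concave density has a log-concave distribution function. Then $-Q$ is a concave function of $\ell$ that vanishes at $\ell=0$, so $-Q(t)/\ell$ is nondecreasing in $t\le1/2$. Since $C(t)=\int_0^t(-Q)$, the ratio of $C$ to its Laplace counterpart is also nondecreasing. The Laplace bound on $C(a')/C(a)$ therefore applies. ∎

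## D Proof of Theorem 5

By Appendix A, $B$ is the maximum of $b=\int(s-a)(m_1-m_0)$. Here $s,m_0,m_1$ take values in $[0,1]$ and have integrals $a,p_0,p_1$, and both $m_w$ are nondecreasing. We solve this problem for all $a\in(0,1)$.

Two transformations preserve $b$ and $N$. Replacing $(a,s,m_0,m_1)$ by $(1-a,1-s,m_1,m_0)$ turns the third case of the formula into the first. Reversing $t$ and replacing $(m_0,m_1)$ by $(1-m_1,1-m_0)$ exchanges $p_1$ and $1-p_0$. We may therefore assume $p_1\le1-p_0$ and treat only the first two cases. Both rest on
$$\{m_1(t)-m_1(t')\}\{m_0(t)-m_0(t')\}\ge0.\tag{11}$$

*Case $a<p_1$.* Here $b=N-\alpha-\beta$, where $\alpha=\int s(1-m_1)$ and $\beta=\int s\,m_0$ are nonnegative. With $f=1-m_1$, (11) implies
$$f(t)m_0(t')+m_0(t)f(t')\ge f(t')m_0(t')\ge m_0(t')-m_1(t').$$
Integrating against $s(t)\{1-s(t')\}$ gives
$$p_0\alpha+(1-p_1)\beta\ge a(a+p_0-p_1-\alpha-\beta).$$
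Since $p_0\le1-p_1$, we obtain $\alpha+\beta\ge a\lambda$, where $\lambda=(a+p_0-p_1)_+/(1+a-p_1)$.

For equality, take three levels with masses $(1-p_1,\,a,\,p_1-a)$ and set
$$s=(0,1,0),\qquad m_1=(0,1,1),\qquad m_0=\Big(\lambda,\ \lambda,\ \min\Big\{1,\frac{p_0}{p_1-a}\Big\}\Big).$$

*Case $p_1\le a\le1-p_0$.* Now $b=N-\alpha-\beta$ with $\alpha=\int(1-s)m_1$ and $\beta=\int s\,m_0$. Integrating (11) against $s(t)\{1-s(t')\}$ gives
$$(p_1-\alpha)(p_0-\beta)+\alpha\beta\le(1-a)\int s\,m_0m_1+a\int(1-s)m_0m_1\le(1-a)\beta+a\alpha.$$
Hence $(a+p_0)\alpha+(1-a+p_1)\beta\ge p_0p_1$, which is the required lower bound on $\alpha+\beta$. One of the following models attains it.

- Take masses $(a-p_1,\,1-a,\,p_1)$, with $s=(1,0,1)$, $m_1=(0,0,1)$ and $m_0=\frac{p_0}{1-a+p_1}(0,1,1)$. Then $\alpha=0$ and $\beta=p_0p_1/(1-a+p_1)$.
- Take masses $(1-a-p_0,\,a,\,p_0)$, with $s=(0,1,0)$, $m_0=(0,0,1)$ and $m_1=\frac{p_1}{a+p_0}(0,1,1)$. Then $\beta=0$ and $\alpha=p_0p_1/(a+p_0)$. ∎

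## E Proof of Theorem 6 and Proposition 7

*Theorem 6.* Work under $P_0$ given $X=x$. Bounded nondecreasing functions of independent variables have nonnegative covariance (Esary, Proschan and Walkup, 1967). With $U'$ an independent copy of $U$, it follows that for every $c$,
$$\begin{aligned}\mathbb E(m_1-m_0-c)_+&=\int_{\mathbb R}P(m_0+c\le y<m_1)\,dy\\&\le\int_{\mathbb R}P(m_0+c\le y)\,P(m_1>y)\,dy\\&=\mathbb E\{m_1(U)-m_0(U')-c\}_+\ \le\ \mathbb E(D-c)_+.\end{aligned}$$
The last step is Jensen's inequality. We also have $\mathbb E[s(m_1-m_0)]\le ac+\mathbb E(m_1-m_0-c)_+$. Minimizing over $c$ and using (7) gives $b\le C_{Q_D}(1-a)$.

For $d\ge2$, let $U_1=Y(1)$ and $U_2=Y(0)$ be independent given $X$ under $P_0$. Write $q(x)$ for the conditional $(1-a)$-quantile of $D$. Let $z^*(x,\cdot)$ equal $\Gamma$ above $q(x)$ and $\Gamma^{-1}$ below it, with its value at $q(x)$ chosen to give conditional mean one. The shift $z^*(X,U_1-U_2)$ attains the bound. The lower endpoint and the intermediate values follow as in Appendix A. ∎

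*Proposition 7.* Let $\tau^+=\mathbb E_0[r(X)z^*(X,D)D]$ be the upper endpoint of (6). Put $z_i^*=z^*(X_i,D_i)$ and $\phi_i=\phi(X_i)$. By the law of large numbers,
$$\hat e=\frac1{n_0}\sum_i\hat r_i(z_i^*-1)\phi_i\to_p0,\qquad\hat\Sigma=\frac1{n_0}\sum_i\hat r_i\phi_i\phi_i^\top\to_p\mathbb E_1[\phi\phi^\top].$$
Fix $\lambda\in(0,1)$ and set
$$z_i=1+\lambda\big(z_i^*-1-\phi_i^\top\hat\Sigma^{-1}\hat e\big).$$
These weights balance exactly. Because $\phi$ is bounded, they lie in $[\Gamma^{-1},\Gamma]$ with probability tending to one. Their objective converges in probability to $\tau^\circ+\lambda(\tau^+-\tau^\circ)$. Letting $\lambda\uparrow1$ proves coverage of $\tau^+$.

If $q$ lies in the span of $\phi$, every feasible $z$ satisfies
$$\sum_i\hat r_i(z_i-1)D_i=\sum_i\hat r_i(z_i-1)\{D_i-q(X_i)\}\le\sum_i\hat r_i(z_i^*-1)\{D_i-q(X_i)\}.$$
After division by $n_0$, the right side converges in probability to $\tau^+-\tau^\circ$. Hence $\hat\tau^+\to_p\tau^+$. Applying the same argument to $-D$ handles the lower endpoint. ∎
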